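\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{mydef}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbf{R}}

\begin{document}

\begin{center}\LARGE Observing Actions Precisely:\\ A Folk Theorem for the Regime Change Game\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\emph{\textbf{Abstract:} In the regime change game of Grafenhofer and Kuhle (2019), agents with a uniform prior receive private signals over the fundamental and over the aggregate attack. Those authors obtain a continuum of threshold equilibria when the second signal is precise. We prove a folk theorem: once that signal is precise enough, every Borel set of fundamentals that respects the dominance regions by a fixed margin is the set on which the status quo falls in some equilibrium. We assume independent errors, single-peaked errors over actions, and tail conditions that the normal, logistic, Laplace and Cauchy laws satisfy. For normal errors and precise signals over actions, we give an asymptotically sharp criterion for each set. For positive log-concave error densities over the fundamental, and smooth, sufficiently thin-tailed ones over actions, two inequalities characterize the all-or-nothing limits of equilibria. These limits can include runs in which everyone attacks a regime that cannot fall.}

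\medskip
\noindent\emph{``It's always best on these occasions to do what the mob do.''\\
``But suppose there are two mobs?'' suggested Mr.\ Snodgrass.\\
``Shout with the largest,'' replied Mr.\ Pickwick.}\footnote{Charles Dickens, \emph{The Pickwick Papers}, Chapter 13.}

\section{Introduction}

In a bank run or a revolt, each participant wants to do what the others do. If the strength $\theta$ of the status quo is common knowledge, this motive leaves the outcome open at all intermediate values of $\theta$. In the global games of \citet{CvD} and \citet{MS}, noisy private signals over $\theta$ remove the indeterminacy and leave a single threshold below which the status quo falls.

\citet{GK19,GK21} add a second private signal, over the size of the attack. Their main result (Proposition 2 of the first paper, Proposition 4 of the second) states conditions under which there is a continuum of equilibrium thresholds. Precise normal signals over actions meet these conditions. In all of these equilibria, weak regimes still fall and strong ones survive. We ask whether even this much can be predicted, and what the equilibrium set looks like when actions are observed precisely. There are three sets of results.

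First, we prove a folk theorem (Proposition \ref{folk}). Suppose that errors over actions are single-peaked and that both errors satisfy tail conditions. Above a single level of precision, \emph{every} Borel set that respects the dominance regions by a given margin is the set on which the status quo falls in some equilibrium. If the set and its complement consist of intervals of a given minimal length, the error density over the fundamental is arbitrary, and the required precision does not depend on it. The result covers Cauchy errors over actions. For these, the conditions of \citet{GK19} fail at every precision once the cost of attacking is at least $1/3$.

Second, for normal errors and precise signals over actions, we give a necessary condition and a sufficient condition for a set to be an equilibrium outcome. The two agree to first order (Proposition \ref{normal}). For small margins, the folk theorem holds roughly when actions are observed more precisely than the fundamental, and it fails otherwise.

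Third, we let the noise over actions vanish. If errors over the fundamental have a finite mean, the attack approaches $0$, $1$ or $\theta$ (Proposition \ref{polar}). If their density is positive and log-concave, and errors over actions are smooth with sufficiently thin tails, two inequalities characterize all limits with values in $\{0,1\}$ (Proposition \ref{limit}). A tail restriction is needed here. With logistic errors over the fundamental and Student errors over actions, the set of limits of monotone equilibria changes at one degree of freedom (Proposition \ref{heavy}).

\emph{Interpretation:} A depositor who sees a long queue joins it, even if what he knows about the balance sheet had made a run look unlikely. A sound bank can therefore fail in an equilibrium in which a weaker one survives. A queue that contains almost everyone also hides information. It looks the same whether the bank is about to fail or is just strong enough to pay all depositors, so depositors may run on a bank that cannot fail.

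\emph{Related literature:} The model is that of \citet{GK19,GK21}. We also take from them the idea of confining the attack to a narrow band around a step function, and of finding signals at which the best response is the same throughout the band. \citet{AW} and \citet{Das} study global games with signals over actions, and \citet{MP} study equilibria in which agents learn from the actions of others. \citet{Kuh} obtains selection in a different model, a stag hunt with trembles in which players observe each other's preparations.

\citet{Yang} and \citet{MY} tie multiplicity to the ability to distinguish nearby states sharply. There this ability comes from the information technology, whereas here it comes from jumps in the equilibrium attack. \citet{Denti} lets players acquire information about each other's information. \citet{WY} show that, under a richness assumption, any rationalizable action can be selected by a suitable perturbation of beliefs. In our folk theorem, one signal technology supports all outcomes. The necessary conditions in Proposition \ref{limit} derive from obedience constraints in the sense of \citet{BM}.

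\emph{Organization:} Section \ref{model} describes the game. Section \ref{info} contains the folk theorem and the normal case. Section \ref{vanish} studies vanishing noise, and Section \ref{disc} concludes. The longer proofs are in the appendices.

\section{A regime change game}\label{model}

Each agent in a continuum of mass one either attacks a status quo or abstains. Let $A\in[0,1]$ be the mass of attackers. The status quo has strength $\theta\in\R$ and falls if $A\ge\theta$. An attacker pays a cost $c\in(0,1)$ and receives $1$ if the status quo falls. Abstaining pays zero. Attacking is thus dominant for $\theta\le0$, and abstaining is dominant for $\theta>1$.

\section{Information and Equilibrium}\label{info}

The prior over $\theta$ is uniform on $\R$. Agent $i$ observes
\[
x_i=\theta+\epsilon^x_i,\qquad y_i=A+\sigma\epsilon^y_i .
\]
The errors are independent. The first has density $f$ and distribution function $F$. The second has a bounded density $g$ and distribution function $G$. We write $g_\sigma(z)=g(z/\sigma)/\sigma$, denote indicator functions by $\chi$, and use $\Pr_\theta$ and $E_\theta$ for probabilities and expectations given $\theta$.

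Given an attack function $A(\cdot)$, attacking pays $u_A(\theta):=\chi_{\{A(\theta)\ge\theta\}}-c$. Its conditional expectation given $(x,y)$ has the sign of
\[
D_A(x,y):=\int u_A(\theta)f(x-\theta)g_\sigma(y-A(\theta))\,d\theta .
\]
A strategy $s:\R^2\to[0,1]$ is a \emph{best response} to $A$ if $s=1$ a.e.\ on $\{D_A>0\}$ and $s=0$ a.e.\ on $\{D_A<0\}$. When agents use $s$ and observe an attack of size $a$, the mass who attack is
\[
P_s(\theta,a):=\iint s(x,y)f(x-\theta)g_\sigma(y-a)\,dx\,dy .
\]

\begin{mydef}[Equilibrium]
A Borel function $A:\R\to[0,1]$ is an equilibrium if some best response $s$ to $A$ satisfies $A(\theta)=P_s(\theta,A(\theta))$ for every $\theta$.\footnote{\citet{GK19} require indifferent agents to attack, while we allow them to split. The definitions agree when $\{D_A=0\}$ is null. This holds for every $A$ if $g>0$ and $f$ is normal, logistic or Cauchy. Then $D_A(\cdot,y)$ is the convolution of $f$ with a bounded function without zeros. It is real analytic, and by Wiener's Tauberian theorem it is not identically zero, because the Fourier transform of $f$ has no zeros.} Its \emph{outcome} is the set $\{\theta:A(\theta)\ge\theta\}$. An equilibrium is \emph{monotone} if it is nonincreasing.
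\end{mydef}

Replacing $(\theta,A,x,y,c)$ by $(1-\theta,1-A,1-x,1-y,1-c)$, and reflecting the errors, exchanges the two actions up to the convention at $A=\theta$. We refer to this when we argue by symmetry.

\subsection{A Folk Theorem}

Every outcome contains $(-\infty,0]$ and is contained in $(-\infty,1]$. For $\eta\in(0,\frac12)$, call a Borel set $S$ \emph{$\eta$-admissible} if
\[
(-\infty,\eta]\subset S\subset(-\infty,1-\eta).
\]
Call a set \emph{$\ell$-coarse} if both it and its complement are unions of intervals of length at least $\ell$. Half-lines are $\ell$-coarse for all $\ell$. We use two conditions on the errors.

\begin{itemize}
\item[(G)] $g$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. There are $K\ge1$ and $\beta>(1+\sqrt5)/2$ such that
\[
g(v)\le K\,(w/|v|)^\beta g(e)\quad\text{whenever } w\ge1,\ |e|\le w,\ |v|\ge Kw .
\]
\item[(F)] $f>0$, and $\int \big(f(z\pm1)/f(z)\big)^qf(z)\,dz<\infty$ for all $q\ge1$.
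\end{itemize}
Neither condition requires symmetry.

\begin{prop}\label{folk}
Assume (G) and fix $\eta\in(0,\frac12)$.
\begin{enumerate}
\item If (F) holds, there are $\bar\sigma,C>0$ such that, for all $\sigma<\bar\sigma$, every $\eta$-admissible set $S$ is the outcome of an equilibrium $A$ with
\[
\sup_\theta|A(\theta)-\chi_S(\theta)|\le C\sigma^{\beta-1}.
\]
\item For an arbitrary density $f$ and any $\ell>0$, the same is true of all $\ell$-coarse $\eta$-admissible sets, with $\bar\sigma$ and $C$ independent of $f$.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix \ref{appfolk}.\end{proof}

The proof only determines the behavior of agents whose signal $y$ lies in a window around $0$ or $1$. The window is narrower the more the agent's signal $x$ speaks against the corresponding outcome. So few agents fall outside their window that, whatever they do, the equation $a=P_s(\theta,a)$ has exactly one solution near $\chi_S(\theta)$. A fixed point theorem then determines what they do.

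\begin{example}\label{ex}
Condition (F) holds for normal densities and whenever $\log f$ is Lipschitz, as for logistic, Laplace and Student densities. Condition (G) holds, with $K=e_0^\beta$, if $g$ is symmetric and single-peaked and $e^\beta g(e)$ is nonincreasing beyond some $e_0\ge1$. Normal, logistic and Laplace densities therefore satisfy it for every $\beta$. The Student density with $\nu$ degrees of freedom is of order $(1+|e|)^{-\nu-1}$, and satisfies it with $\beta=\nu+1$ if $\nu>(\sqrt5-1)/2$.

The conditions of \citet{GK19} require, for some $\xi$ and $\delta<\frac13$, that $F(\xi)\ge1-\delta$ and
\[
\frac{F(\xi)}{1-F(\xi)}\,\frac{\sup_{a\in[0,\delta]}g_\sigma(y-a)}{\inf_{a\in[1-\delta,1]}g_\sigma(y-a)}\le\frac{1-c}{c}\quad\text{for all large }y .
\]
For Student errors the second fraction tends to one as $y\to\infty$. If $c\ge\frac13$, these conditions thus fail for every $\sigma$.
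\end{example}

Half-lines in part 2 give a continuum of thresholds, and the same continuum survives however precisely the fundamental is observed. Our hypotheses do not contain those of \citet{GK19}, whose statement concerns a fixed density that need not be single-peaked. Their proof takes the limit of a subsequence of best response iterates. Since such a limit need not be a fixed point, we do not rely on their result. For precise normal signals over actions, we show next that the whole iteration does converge.

\subsection{Normally Distributed Errors}

Let $\epsilon^x_i\sim\mathcal N(0,\sigma_x^2)$ and $\epsilon^y_i\sim\mathcal N(0,1)$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For a set $S$, write $S_1=S$, $S_0=\R\setminus S$ and
\begin{equation}\label{r}
r_j(x):=\int_{S_j}f(x-\theta)\,d\theta,\qquad j=0,1 .
\end{equation}
Define $d(S)$ by
\[
\Phi(-d(S))=\min_{j}\inf_{\theta\in S_j}r_j(\theta).
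\]
The right side is the least probability that an agent who sees only $x=\theta$ assigns to what actually happens at $\theta$. Thus $d(S)$ measures how surprising the outcome can be.

\begin{prop}\label{normal}
Let both errors be normal and fix $\eta\in(0,\frac12)$. There is $\bar\sigma>0$, depending only on $\eta$ and $c$, such that the following holds for all $\sigma<\bar\sigma$, all $\sigma_x>0$ and all $\eta$-admissible $S$.
\begin{enumerate}
\item If $d(S)\le1/\sigma-8\sqrt{\log(1/\sigma)}$, exactly one equilibrium lies in the band $\sup|A-\chi_S|\le\sigma^2$, and its outcome is $S$. The iteration $A^{n+1}(\theta)=P_{s^n}(\theta,A^n(\theta))$, with $s^n$ the best response to $A^n$, converges to it uniformly and geometrically from every Borel $A^0:\R\to[0,1]$ in this band.
\item If $d(S)\ge1/\sigma$, no equilibrium has outcome $S$.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix \ref{appnormal}.\end{proof}

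\begin{example}
Admissible sets have $r_1(\theta)\ge\Phi((\eta-\theta)/\sigma_x)$, and symmetrically for $r_0$. Hence $d(S)\le(1-2\eta)/\sigma_x$. This bound is approached by adding to $(-\infty,\eta]$ a short interval just below $1-\eta$. For $\sigma<\bar\sigma$, all $\eta$-admissible sets are therefore outcomes if
\[
\frac{1-2\eta}{\sigma_x}\le\frac1\sigma-8\sqrt{\log(1/\sigma)},
\qquad\text{and only if}\qquad \frac{1-2\eta}{\sigma_x}\le\frac1\sigma .
\]
\end{example}

\section{Vanishing Noise over Actions}\label{vanish}

We now turn from outcomes to attacks. A function is a \emph{limit of equilibria} if, for some sequence $\sigma_n\to0$, it is the limit in $L^1_{\rm loc}$ of equilibria $A_n$ at $\sigma_n$. The densities $f$ and $g$ are held fixed.

\begin{prop}\label{polar}
Suppose that $E|\epsilon^x|<\infty$. If $A_n$ are equilibria at $\sigma_n\to0$, the distance from $A_n(\theta)$ to $\{0,1,\theta\}$ tends to zero in $L^1_{\rm loc}$.
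\end{prop}
\begin{proof}
We compare equilibrium play with a deviation that imitates the crowd, but leans towards attacking when $y-x$ is large. Let $\psi(z)=\Phi(z)-E\Phi(-\epsilon^x)$ and $\Psi(z)=E\psi(z-\epsilon^x)$. Then $\Psi$ is continuous and strictly increasing, with $\Psi(0)=0$. Let $\bar y$ be the point of $[0,1]$ closest to $y$, and set
\[
s^\circ(x,y)=\bar y+\bar y(1-\bar y)\psi(\bar y-x)\in[0,1].
\]
This function is $3$-Lipschitz in $y$. For $a\in[0,1]$ we thus have
\[
|P_{s^\circ}(\theta,a)-a-a(1-a)\Psi(a-\theta)|\le\omega_\sigma:=E\min\{1,3\sigma|\epsilon^y|\}.
\]
For $L\ge1$, let $s'$ equal $1$ for $x<-L$, $s^\circ$ for $|x|\le L$, and $0$ for $x>L$. Let $A$ be an equilibrium with strategy $s$, so that $(s-s')D_A\ge0$ a.e. We have
\begin{align*}
u_A(s-s')&\le\chi_{\{\theta>2L,\,x\le L\}}+\chi_{\{\theta<-2L,\,x\ge-L\}}&&\text{if }|\theta|>2L,\\
u_A(s-s')&\le u_A(s-s^\circ)+\chi_{\{\theta\le1,\,x>L\}}+\chi_{\{\theta\ge0,\,x<-L\}}&&\text{if }|\theta|\le2L .
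\end{align*}
Each indicator integrates against $f(x-\theta)\,dx\,d\theta$ to at most $\zeta_L:=E(|\epsilon^x|-L+1)^+$. The positive part of $u_A(s-s')$ is therefore integrable, and Fubini's theorem gives
\[
0\le\int_{-2L}^{2L}u_A(\theta)\big[A(\theta)-P_{s^\circ}(\theta,A(\theta))\big]\,d\theta+4\zeta_L .
\]
Since $u_A\Psi(A-\theta)=|u_A|\,|\Psi(A-\theta)|$, it follows that
\[
\min\{c,1-c\}\int_{-2L}^{2L}A(1-A)\,|\Psi(A-\theta)|\,d\theta\le4L\omega_\sigma+4\zeta_L .
\]
Let $\sigma\to0$ and then $L\to\infty$. The claim follows, because the continuous function $a(1-a)|\Psi(a-\theta)|$ vanishes only for $a\in\{0,1,\theta\}$.
\end{proof}

\subsection{Runs in the Dominance Regions}

Let $f$ be positive and log-concave, with tail rates
\[
\lambda_\pm:=\lim_{z\to\pm\infty}\frac{-\log f(z)}{|z|}\in(0,\infty].
\]
We ask on which sets $R$ everyone can attack in the limit, while nobody attacks on the complement $R^c$. The answer involves the inequalities
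\begin{align}
c\int_{R\cap(1,\infty)}e^{\lambda_+\theta}d\theta&\le(1-c)\int_{R\cap(-\infty,1)}e^{\lambda_+\theta}d\theta,\label{Ip}\\
(1-c)\int_{R^c\cap(-\infty,0)}e^{-\lambda_-\theta}d\theta&\le c\int_{R^c\cap(0,\infty)}e^{-\lambda_-\theta}d\theta.\label{Im}
\end{align}
If a rate is infinite, the corresponding inequality means that the domain of its left integral is null. We also need a stronger form of (G).

\begin{itemize}
\item[(G$'$)] (G) holds, $g>0$, and $\log g$ is locally Lipschitz with $|(\log g)'(e)|\le K(1+|e|)^\gamma$ a.e., for some $0\le\gamma<\beta-2$.
\end{itemize}
This covers normal, logistic and Laplace errors, and Student errors with $\nu>1$.

\begin{prop}\label{limit}
Let $f$ be positive and log-concave, and assume (G$'$).
\begin{enumerate}
\item For a Borel set $R$, $\chi_R$ is a limit of equilibria if and only if \eqref{Ip} and \eqref{Im} hold.
\item A function is a limit of monotone equilibria if and only if it equals $\chi_{(-\infty,t)}$ a.e.\ for some $t$ with
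\begin{equation}\label{range}
-\frac1{\lambda_-}\log\frac1{1-c}\ \le\ t\ \le\ 1+\frac1{\lambda_+}\log\frac1c .
\end{equation}
\end{enumerate}
The ``only if'' statements hold for every bounded $g$.
\end{prop}
\begin{proof}See Appendix \ref{applimit}.\end{proof}

\begin{example}
For normal $f$, the range \eqref{range} is $[0,1]$, as under complete information. For logistic or Laplace $f$ with scale $\sigma_x$, and $c=\frac12$, it is $[-\sigma_x\log2,\,1+\sigma_x\log2]$. With exponential tails, no signal $x$ makes an agent sure that $\theta>1$, given that he sees everyone attack. Runs can then extend to states in which they are bound to fail.
\end{example}

\subsection{Heavy Tails}

Runs at $\theta>1$ require that agents cannot tell the attack there from the attack at some $\theta<1$. With Student errors, a fraction of order $\sigma^\nu$ of the agents receives a signal $y$ far outside $[0,1]$ and falls back on $x$. Their behavior makes the attack vary with $\theta$. If $\nu<1$, this variation is large relative to the typical error $\sigma$, and the other agents can see it.

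\begin{prop}\label{heavy}
Let $f$ be positive and log-concave, and let $g$ be a Student density with $\nu<1$. Every limit of monotone equilibria equals $\chi_{(-\infty,t)}$ a.e.\ for some $t\in[0,1]$. If $\nu>(\sqrt5-1)/2$, every $t\in[0,1]$ occurs.
\end{prop}
\begin{proof}See Appendix \ref{appheavy}.\end{proof}

If one of the rates $\lambda_\pm$ is finite, the set of limits thus changes at $\nu=1$. In particular, (G$'$) cannot be relaxed to allow $\beta<2$ in Proposition \ref{limit}.

\section{Discussion}\label{disc}

Under conditions (F) and (G), precise private observation of actions takes away both the threshold that global games select and the threshold form of the outcome. Away from the edges of the dominance regions, any assignment of survival and collapse to fundamentals is an equilibrium outcome. With normal errors, information over the fundamental restricts these outcomes only once it is about as precise as information over actions.

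Some questions remain open. We have not determined whether limits of non-monotone equilibria can take the value $A=\theta$ on a set of positive measure. For Cauchy errors over actions, we do not know how far limit thresholds extend beyond $[0,1]$. Finally, the bound $\beta>(1+\sqrt5)/2$ comes from our contraction estimate, and we do not claim that it is necessary.

\appendix

\section{Proof of Proposition \ref{folk}}\label{appfolk}

We prove three lemmas, in a form that also serves Propositions \ref{limit} and \ref{heavy}.

\begin{lemma}\label{cutoff}
Let $f$ be positive and log-concave, $g>0$, and $A$ nonincreasing. Then there is $\tau\in[0,1]$ with $u_A=1-c$ below $\tau$ and $u_A=-c$ above $\tau$. The best response is a.e.\ unique, and it is to attack if and only if $x<x^*(y)$, for some $x^*(y)\in[-\infty,\infty]$.
\end{lemma}
\begin{proof}
The function $A(\theta)-\theta$ is strictly decreasing, which gives $\tau$. For $x'>x$, the ratio $f(x'-\theta)/f(x-\theta)$ is continuous, nondecreasing and nonconstant in $\theta$. Posteriors have positive densities, so the posterior odds of $\theta>\tau$ are strictly increasing in $x$.
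\end{proof}

Since $\beta(\beta-1)>1$, we can fix $p$ with
\begin{equation}\label{p}
\max\{\beta-1,\,1/(\beta-1)\}<p<\beta .
\end{equation}
For a Borel set $R$, let $R_1=R$ and $R_0=R^c$, define $r_j$ as in \eqref{r}, and put
\[
M(R):=\max_j\sup_{\theta\in R_j}E_\theta\big[r_j(x)^{-p/\beta}\big].
\]

\begin{lemma}\label{moment}
\begin{enumerate}
\item Under (F), $M$ is bounded on the $\eta$-admissible sets.
\item If $R$ is $\ell$-coarse and $(-\infty,-L)\subset R\subset(-\infty,L]$, then for every $f$ we have $M(R)\le N/(1-p/\beta)$, where $N=1+\lceil4L/\ell\rceil$.
\end{enumerate}
\end{lemma}
\begin{proof}
By symmetry, consider $j=1$. Fix $\theta\in R$ and write $x=\theta+e$.

1.) Here $r_1(x)\ge1-F(e+1)$, so the expectation is at most
\[
\int(1-F(z))^{-p/\beta}\,\frac{f(z-1)}{f(z)}\,f(z)\,dz .
\]
Under $f$, the variable $F(z)$ is uniform, and $p/\beta<1$. The integral is finite by H\"older's inequality and (F).

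2.) Let $v\in(0,1)$, and let $q$ be the least number with $1-F(q)\le v$. Since $r_1(x)\ge1-F(e+2L)$, the event $r_1(x)\le v$ implies $e\ge q-2L$. The part $e\ge q$ has probability $v$. Split $[q-2L,q]$ into $N-1$ cells $[e_1,e_2]$ of length at most $\ell/2$.

The set $R$ contains $(\theta-\ell/2,\theta)$ or $(\theta,\theta+\ell/2)$. In the first case, $r_1(x)\ge F(e+\ell/2)-F(e)\ge F(e_2)-F(e)$ on the cell. In the second, $r_1(x)\ge F(e)-F(e_1)$. As $F(e)$ is uniform, each cell contributes probability at most $v$. Hence $\Pr_\theta(r_1(x)\le v)\le Nv$, and integration gives the bound.
\end{proof}

\subsection{Fixed Point}

Given $\delta$, let $I_0=[0,\delta]$, $I_1=[1-\delta,1]$ and $m_j(y)=\inf_{a\in I_j}g_\sigma(y-a)$. Let $\mathcal B$ be the set of Borel functions $A$ that map $R_j$ into $I_j$ for $j=0,1$.

\begin{lemma}\label{exist}
Assume (G), and let $\bar M\ge1$ and $\kappa\in(0,1]$. There are $\bar\sigma,C>0$, independent of $f$ and $R$, such that for $\sigma<\bar\sigma$ and $\delta=C\sigma^{\beta-1}$, the set $\mathcal B$ contains an equilibrium provided that:
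\begin{enumerate}
\item[(i)] $M(R)\le\bar M$;
\item[(ii)] for all $A\in\mathcal B$, $j\in\{0,1\}$, $x\in\R$ and $|y-j|\le\frac14$,
\[
(2j-1)\int_{R_j}u_A(\theta)f(x-\theta)g_\sigma(y-A(\theta))\,d\theta\ge\kappa\, r_j(x)m_j(y);
\]
\item[(iii)] $u_A$ is the same function for all $A\in\mathcal B$.
\end{enumerate}
If $R=(-\infty,t)$, $f$ is positive and log-concave, and $g>0$, then (iii) can be dropped and the equilibrium can be chosen monotone.
\end{lemma}
\begin{proof}
Put $\rho=\max\{\delta,\sigma\}$, $w_j(x)=\frac{\kappa}{4K}r_j(x)^{1/\beta}\le\frac14$ and
\[
U_j=\{(x,y):w_j(x)\ge2\rho,\ |y-j|\le w_j(x)\}.
\]
These two sets are disjoint. Let $\mathcal K\subset L^\infty(\R^2)$ be the set of strategies that equal $j$ a.e.\ on $U_j$, for $j=0,1$. It contains $\chi_{\{y>1/2\}}$ and is convex. In the weak$^*$ topology it is compact and metrizable.

1.) \emph{Action $j$ is optimal on $U_j$.} Let $(x,y)\in U_j$, $a\in I_j$ and $a'\in I_{1-j}$. Then $|y-a|\le2w_j$ and $|y-a'|\ge\frac12\ge2Kw_j$. Condition (G) with $w=2w_j/\sigma$ gives
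\[
g_\sigma(y-a')\le K(4w_j)^\beta g_\sigma(y-a)\le\kappa\, r_j(x)g_\sigma(y-a).
\]
For $A\in\mathcal B$, the states in $R_{1-j}$ thus contribute at most $\kappa r_j(x)m_j(y)$ in absolute value to $D_A(x,y)$. By (ii), $(2j-1)D_A\ge0$ on $U_j$. So every $A\in\mathcal B$ has a best response in $\mathcal K$.

2.) \emph{Each $s\in\mathcal K$ generates exactly one attack function in $\mathcal B$.} The constants $C_i$ below depend only on $g,K,\beta,p,\kappa$ and $\bar M$. By (G) and boundedness, $g(v)\le C_1|v|^{-\beta}$. Let $a,a'\in I_j$, fix $x$, and write $w=w_j(x)$.

If $w\ge2\rho$, then $s(x,y)\ne j$ only where $|y-j|>w$. There both $y-a$ and $y-a'$ lie in the same tail, at distance at least $w/2$ from zero. Since $g$ is monotone on each tail,
\begin{align*}
\int|s-j|\,g_\sigma(y-a)\,dy&\le C_2(\sigma/w)^{\beta-1},\\
\int|s-j|\,|g_\sigma(y-a)-g_\sigma(y-a')|\,dy&\le|a-a'|\,\big(g_\sigma(w/2)+g_\sigma(-w/2)\big)\\
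&\le C_2|a-a'|\,\sigma^{-1}(\rho/w)^p .
\end{align*}
If $w<2\rho$, the two integrals are at most $1$ and $2g(0)\sigma^{-1}|a-a'|$, and $1\le(2\rho/w)^p$.

Now integrate over $x$, given $\theta\in R_j$. By (i) and \eqref{p}, we have $E_\theta w^{-(\beta-1)}\le E_\theta w^{-p}\le(4K/\kappa)^p\bar M$. Therefore
\[
|P_s(\theta,a)-j|\le C_3(\sigma^{\beta-1}+\rho^p),\qquad|P_s(\theta,a)-P_s(\theta,a')|\le C_3\frac{\rho^p}{\sigma}|a-a'| .
\]
Set $C=2C_3$. Then $\rho=O(\sigma^{\min\{1,\beta-1\}})$, and by \eqref{p}, $\rho^p$ is both $o(\sigma^{\beta-1})$ and $o(\sigma)$. For small $\sigma$, we thus have $\delta\le\frac14$, and $P_s(\theta,\cdot)$ maps $I_j$ into itself with Lipschitz constant at most $\frac12$. Call its fixed point $A_s(\theta)$. As a pointwise limit of iterates, $A_s$ is Borel, so $A_s\in\mathcal B$. If $s_n\to s$ weak$^*$, then for every $\theta$,
\[
|A_{s_n}(\theta)-A_s(\theta)|\le2\,|P_{s_n}(\theta,A_s(\theta))-P_s(\theta,A_s(\theta))|\to0 .
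\]

3.) \emph{Equilibrium.} Let $\Gamma(s)$ be the set of best responses to $A_s$ in $\mathcal K$. It is convex, and nonempty by step 1. Let $s_n\to s$. By step 2, (iii), continuity of translation in $L^1$ and dominated convergence, $D_{A_{s_n}}\to D_{A_s}$ in $L^1(J\times\R)$ for every bounded interval $J$. A strategy $s'$ is a best response to $A$ if and only if
\[
\iint_{J\times\R}s'D_A=\iint_{J\times\R}D_A^+\quad\text{for all such }J .
\]
Hence $\Gamma$ has a closed graph. A correspondence from a nonempty compact convex subset of a locally convex Hausdorff space into itself has a fixed point if it has a closed graph and nonempty convex values \citep{Gli}. If $s\in\Gamma(s)$, then $A_s$ is an equilibrium.

4.) \emph{The monotone case.} Restrict $\mathcal K$ to strategies with $s(x+h,y)\le s(x,y)$ a.e., for all $h>0$. This subset is nonempty, closed and convex. On it, $P_s$ is nonincreasing in $\theta$. Since $a-P_s(\theta,a)$ is strictly increasing on $I_j$, the function $A_s$ is nonincreasing on each $R_j$, and hence on $\R$. By Lemma \ref{cutoff}, $\Gamma$ maps the subset into itself. Moreover, $A_s(\theta)=\theta$ at no more than one point. So $u_{A_{s_n}}\to u_{A_s}$ a.e., which replaces (iii) in step 3.
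\end{proof}

To prove Proposition \ref{folk}, take $R=S$ and $\sigma$ so small that $\delta<\eta$. Every $A\in\mathcal B$ then has outcome $S$, so $u_A=\chi_S-c$. This gives (iii), and (ii) with $\kappa=\min\{c,1-c\}$. Lemma \ref{moment}, with $L=1$ in its second part, gives (i) with the required uniformity. Lemma \ref{exist} completes the proof. \qed

\section{Proof of Proposition \ref{normal}}\label{appnormal}

By the Neyman--Pearson lemma, among sets of given $\mathcal N(x,\sigma_x^2)$ measure, half-lines have the largest and the smallest $\mathcal N(x',\sigma_x^2)$ measure. Hence
\begin{equation}\label{NP}
|\Phi^{-1}(r_j(x))-\Phi^{-1}(r_j(x'))|\le|x-x'|/\sigma_x .
\end{equation}
All estimates below are uniform in $S$ and $\sigma_x$.

1.) Let $b=2\sqrt{\log(1/\sigma)}$, so that $e^{-b^2/2}=\sigma^2$ and $d(S)\le1/\sigma-4b$. Define $\mathcal B$ as in Appendix \ref{appfolk}, with $R=S$ and $\delta=\sigma^2<\min\{\eta,\frac14\}$. It is complete in the supremum norm, and all its members have outcome $S$. For $A\in\mathcal B$, the sign of $D_A$ is that of
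\[
\Lambda_A(x,y)=\sigma^2\log\frac{(1-c)\int_{S_1}f(x-\theta)e^{(A(\theta)y-A(\theta)^2/2)/\sigma^2}d\theta}{c\int_{S_0}f(x-\theta)e^{(A(\theta)y-A(\theta)^2/2)/\sigma^2}d\theta}.
\]
The derivative $\partial_y\Lambda_A$ is a weighted mean of $A$ on $S_1$ minus one on $S_0$, so it is at least $1-2\delta\ge\frac12$. Agents thus attack when $y$ exceeds the unique zero $y_A(x)$ of $\Lambda_A(x,\cdot)$. The iteration is $A\mapsto TA$, where
\[
TA(\theta)=E_\theta\,\Phi(v/\sigma),\qquad v:=A(\theta)-y_A(x).
\]
The definition of $\Lambda_A$ also gives
\begin{equation}\label{Lam}
|\Lambda_A-\Lambda_{A'}|\le2(|y|+1)\|A-A'\|,\qquad\Lambda_{\chi_S}=y-\tfrac12+\sigma^2\log\frac{(1-c)r_1}{c\,r_0}.
\end{equation}

Let $\theta\in S_1$ and $|x-\theta|\le b\sigma_x$. By \eqref{NP}, $r_1(x)\ge\Phi(-1/\sigma+3b)$. Since $\Phi(-z)\ge\phi(z)/(2z)$ for $z\ge1$, we get $\sigma^2\log r_1(x)\ge-\frac12+3b\sigma-O(b^2\sigma^2)$. By \eqref{Lam},
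\[
\Lambda_A(x,1-2b\sigma)\ge b\sigma-O(b^2\sigma^2)>0 .
\]
Hence $v\ge2b\sigma-\delta\ge b\sigma$. Symmetrically, $v\le-b\sigma$ if $\theta\in S_0$ and $|x-\theta|\le b\sigma_x$. It follows that $|TA-\chi_S|\le3\Phi(-b)\le\sigma^2$, so $T$ maps $\mathcal B$ into itself.

Next, move along the segment from $A$ to $A'$ in $\mathcal B$, parametrized by $[0,1]$. By \eqref{Lam} and implicit differentiation, the cutoff $y_A(x)$ moves at speed at most $4(|y_A|+1)\|A-A'\|\le4(|v|+2)\|A-A'\|$. So $\Phi(v/\sigma)$ moves at speed at most
\[
\sigma^{-1}\phi(v/\sigma)(9+4|v|)\,\|A-A'\| .
\]
The factor in front of the norm is always $O(1/\sigma)$, and it is $O(\sigma)$ when $|v|\ge b\sigma$. The latter holds along the whole segment unless $|x-\theta|>b\sigma_x$, an event of probability at most $\sigma^2$. Hence $\|TA-TA'\|\le O(\sigma)\|A-A'\|$, and Banach's fixed point theorem proves part 1.

2.) Suppose that an equilibrium $A$ has outcome $S$, and that $d(S)\ge1/\sigma$. By symmetry, we may assume that some $\theta\in S$ has $r_1(\theta)\le\Phi(1-1/\sigma)<\frac12$. Since $S\supset(-\infty,\eta]$, this forces $\theta>\eta$, and so $a:=A(\theta)>\eta$.

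Write $x=\theta+\sigma_xZ_1$ and $y=a+\sigma Z_2$, and put $z=1/\sigma-1-|Z_1|$. Consider an agent with
\begin{equation}\label{abst}
|Z_1|\le1/(2\sigma)\quad\text{and}\quad\min\{y,1-y\}\ge\sigma(1+|Z_1|).
\end{equation}
Then $|y-a'|\le\sigma z$ for all $a'\in[0,1]$, and $r_1(x)\le\Phi(-z)$ by \eqref{NP}. His posterior odds of $S$ are thus at most $e^{z^2/2}\Phi(-z)/\Phi(z)\le1/z$. For small $\sigma$ this is less than $c/(1-c)$, and he abstains.

Condition \eqref{abst} holds if $|Z_1|\le1$ and $Z_2\in[-3,-2]$. This event has a fixed probability $q>0$, so $a\in[\eta,1-q]$. But then, for small $\sigma$, \eqref{abst} holds whenever $|Z_1|,|Z_2|\le\sigma^{-1/2}$. This gives $a\le4\Phi(-\sigma^{-1/2})<\eta$, a contradiction. \qed

\section{Proof of Proposition \ref{limit}}\label{applimit}

1.) \emph{Necessity.} Let equilibria $A_n$ with strategies $s_n$ converge to $\chi_R$. Along a subsequence they converge a.e. For every bounded interval $J$,
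\[
0\le\iint_{J\times\R}s_nD_{A_n}=\int u_{A_n}(\theta)\,{\Pr}_\theta(x\in J,\text{ attack})\,d\theta .
\]
The probability is bounded by the integrable function $\Pr_\theta(x\in J)$, and it converges a.e.\ to $\chi_R(\theta)\Pr_\theta(x\in J)$. On $R$, we have $u_{A_n}\to\chi_{\{\theta<1\}}-c$ a.e. Since $J$ is arbitrary,
\[
c\int_{R\cap(1,\infty)}f(x-\theta)\,d\theta\le(1-c)\int_{R\cap(-\infty,1)}f(x-\theta)\,d\theta\quad\text{for a.e.\ }x .
\]
As $x\to\infty$, the ratio $f(x-\theta)/f(x-1)$ tends to $e^{\lambda_+(\theta-1)}$. By log-concavity, it decreases in $x$ for $\theta<1$ and increases in $x$ for $\theta>1$. Dominated and monotone convergence give \eqref{Ip}, also when $\lambda_+=\infty$. Symmetry gives \eqref{Im}.

A limit of monotone equilibria is nonincreasing, so it equals $\theta$ at no more than one point. Log-concave densities have a finite mean. By Proposition \ref{polar}, the limit is therefore $\chi_{(-\infty,t)}$ for some $t\in[-\infty,\infty]$. For such sets, \eqref{Ip} and \eqref{Im} reduce to \eqref{range}.

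2.) \emph{Reduction to regular sets.} Call $R$ \emph{regular} if it has three properties:
\begin{itemize}
\item It satisfies the hypotheses of part 2 of Lemma \ref{moment} for some $\ell$ and $L$.
\item \eqref{Ip} and \eqref{Im} hold strictly. For infinite rates, this means $\sup R<1$ and $\inf R^c>0$, respectively.
\item Either $R=(-\infty,t)$, or there is $h_0>0$ with $[0,h_0]\subset R$ and $[1-h_0,1]\subset R^c$.
\end{itemize}
Let $R$ satisfy \eqref{Ip} and \eqref{Im}. Adding part of $(-\infty,0)$ to $R$, or removing part of $(1,\infty)$, relaxes both inequalities. After a change that is arbitrarily small in $L^1_{\rm loc}$, we may thus assume that $(-\infty,-L)\subset R\subset(-\infty,L]$ for some $L>1$. The right sides with finite rates are then positive, and a further small change of the same kind makes these inequalities strict.

Strict inequalities survive changes of small measure within $[-L,L]$. We can therefore approximate $R$ by a finite union of intervals, add $[0,h_0]$ and remove $[1-h_0,1]$. If $\lambda_+=\infty$ we keep the approximation disjoint from $(1,\infty)$, and if $\lambda_-=\infty$ we keep $(-\infty,0)$ inside it. So $\chi_R$ is a limit of indicators of regular sets. Likewise, $(-\infty,t)$ is regular if $t$ is in the interior of the range \eqref{range}.

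The limits of equilibria form a closed subset of $L^1_{\rm loc}$, and so do the limits of monotone equilibria. It therefore suffices to apply Lemma \ref{exist} to a regular set $R$, for all small $\sigma$.

3.) \emph{Sufficiency.} Condition (i) follows from Lemma \ref{moment}. For half-lines, (iii) is not needed and the equilibrium is monotone. For other regular sets, (iii) holds once $\delta<h_0$, since every $A\in\mathcal B$ then has outcome $(-\infty,0)\cup(R\cap[0,1])$.

By symmetry, it remains to check (ii) for $j=1$. For $h\in(0,1)$, put
\[
Q(x)=\int_{R\cap(-\infty,1-h]}f(x-\theta)\,d\theta,\qquad N(x)=r_1(x)-Q(x).
\]
We claim that, for small $h$,
\begin{equation}\label{margin}
cN(x)\le(1-h)(1-c)Q(x)\quad\text{for all }x .
\end{equation}
If $\lambda_+=\infty$, then $N=0$ for small $h$. Otherwise, strictness of \eqref{Ip} gives \eqref{margin} with $e^{\lambda_+\theta}$ in place of $f(x-\theta)$. By log-concavity, $f(x-\theta)e^{-\lambda_+\theta}$ is nonincreasing in $\theta$. Comparing it with its value at $\theta=1-h$ yields \eqref{margin}. In particular, $Q\ge c\,r_1$.

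For $|y-1|\le\frac14$ and $a,a'\in I_1$, condition (G$'$) gives
\[
|\log g_\sigma(y-a)-\log g_\sigma(y-a')|\le K(1+1/\sigma)^\gamma\,\delta/\sigma=O(\sigma^{\beta-2-\gamma}).
\]
For small $\sigma$, we thus have $g_\sigma(y-a)\le(1+h)m_1(y)$ and $\delta<h$. The latter implies $u_A=1-c$ on $R\cap(-\infty,1-h]$. The integral in (ii) is then at least
\[
m_1\big[(1-c)Q-(1+h)cN\big]\ge(1-c)h^2Q\,m_1\ge c(1-c)h^2\,r_1m_1 .
\]
This is (ii) with $\kappa=c(1-c)h^2$, which does not depend on $\sigma$. \qed

\section{Proof of Proposition \ref{heavy}}\label{appheavy}

Let $\nu>(\sqrt5-1)/2$ and $t\in(0,1)$. The argument at the end of Appendix \ref{appfolk}, with the monotone case of Lemma \ref{exist}, shows that $t$ occurs. The endpoints follow by closedness.

By Proposition \ref{limit} and symmetry, it remains to exclude monotone equilibria that converge to $\chi_{(-\infty,t)}$, where $1<t<\infty$ and $\lambda:=\lambda_+<\infty$. Suppose that such a sequence exists, and suppress its index. By monotonicity, it converges at every $\theta\ne t$. Take $\tau$ and $x^*$ from Lemma \ref{cutoff}; then $\tau\to1$. Put
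\[
\Delta=c\int_1^t\big(e^{\lambda(\theta-1)}-1\big)\,d\theta>0 .
\]
Fix $h\in(0,t-1)$ with $2he^{2\lambda h}\le\Delta$, and let $t'=t-h$ and $y_0=A(t')$. Note that $y_0\to1$.

1.) \emph{The attack is nearly constant on an interval around $1$.} By Helly's selection theorem, along a subsequence $(A(\theta)-y_0)/\sigma$ converges pointwise to a nonincreasing function $z(\theta)\in[-\infty,\infty]$. Let $\theta_0=\inf\{\theta:z(\theta)<\infty\}\in[-\infty,t']$. Repeat step 1 of Appendix \ref{applimit} for the attackers with $y\le y_0+q\sigma$. This gives
\[
\int_{-\infty}^t(\chi_{\{\theta<1\}}-c)\,{\Pr}_\theta(x\in J)\,G(q-z(\theta))\,d\theta\ge0 .
\]
Letting $q\to\infty$ and continuing as in that step shows that $R=(\theta_0,t)$ satisfies \eqref{Ip}. Hence $\theta_0<1$ and $(1-c)(1-\theta_0)\ge c(t-1)+\Delta$. Since $t'<t$, there is a finite $\theta_1\in(\theta_0,1)$ such that, for small $\sigma$,
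\begin{equation}\label{pool}
\int_{\theta_1}^{t'}u_A\,d\theta\ge\Delta\quad\text{and}\quad A(\theta_1)-A(t')=O(\sigma).
\end{equation}

2.) \emph{Counting abstainers.} Let
\[
W=\{(x,y):x\le\sigma^{-1/8},\ y_0<y<y_0+\sigma^{1/4}\},
\]
and let $B(\theta)$ be the mass of agents who abstain with signals in $W$. We compare states $\theta\le\theta'$ in $[\theta_1,t']$. All error terms are uniform in these states. Abstainers outside $W$ fall into three groups.

The first group has $y\le y_0$. Its mass is
\[
\int_{-\infty}^{y_0}[1-F(x^*(y)-\theta)]\,g_\sigma(y-A(\theta))\,dy .
\]
Both factors weakly increase from $\theta$ to $\theta'$, because $y\le A(\theta')\le A(\theta)$. For $y\in[-2,-1]$ and $a\in[0,1]$, the density $g_\sigma(y-a)$ lies between two positive constant multiples of $\sigma^\nu$. For such $y$, posterior odds are within a constant factor of those based on $x$ alone, so $x^*(y)$ is uniformly bounded. As $f$ is positive and continuous, the group grows by at least $k\sigma^\nu(\theta'-\theta)$, for some constant $k>0$.

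The second group has $y\ge y_0+\sigma^{1/4}$. The shift in the law of $x$ weakly increases its mass. By \eqref{pool}, the shift in the law of $y$ changes its mass by at most $O(\sigma)\,g_\sigma(\sigma^{1/4}/2)=o(\sigma^\nu)$.

The remaining abstainers outside $W$ have $x>\sigma^{-1/8}$. Their mass is $o(\sigma^\nu)$, since $f$ decays at least exponentially.

The total mass $1-A$ of abstainers changes by $O(\sigma)$, which is $o(\sigma^\nu)$ because $\nu<1$. Therefore
\begin{equation}\label{B}
B(\theta')-B(\theta)\le-k\sigma^\nu(\theta'-\theta)+o(\sigma^\nu).
\end{equation}

3.) \emph{Some abstainers in $W$ prefer to attack.} Optimality requires
\[
\int u_A(\theta)B(\theta)\,d\theta=\iint_W(1-s)D_A\le0 .
\]
Fubini's theorem applies here because $\int_0^\infty\Pr_\theta(x\le\sigma^{-1/8})\,d\theta=O(\sigma^{-1/8})$ is finite. We bound the left side from below on four ranges.

States $\theta<\theta_1$ contribute a nonnegative amount. On $[\theta_1,t']$, \eqref{B} gives
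\[
u_A(\theta)\big(B(\theta)-B(\tau)\big)\ge k\sigma^\nu|u_A(\theta)|\,|\theta-\tau|-o(\sigma^\nu).
\]
By \eqref{pool}, these states contribute at least $\Delta B(\tau)+k'\sigma^\nu-o(\sigma^\nu)$, for some constant $k'>0$.

For $\theta\in[t',t+h]$ and $(x,y)\in W$, we have $f(x-\theta)\le e^{2\lambda h}f(x-t')$ and $g_\sigma(y-A(\theta))\le g_\sigma(y-y_0)$. Hence $B(\theta)\le e^{2\lambda h}B(t')$. By the choice of $h$ and \eqref{B}, these states contribute at least $-\Delta B(t')\ge-\Delta B(\tau)-o(\sigma^\nu)$.

For $\theta>t+h$, we have $A(\theta)\le A(t+h)\to0$. So $B(\theta)\le O(\sigma^{\nu+1/4})\Pr_\theta(x\le\sigma^{-1/8})$, and these states contribute $O(\sigma^{\nu+1/8})$ in absolute value.

The sum is at least $k'\sigma^\nu-o(\sigma^\nu)$. This is positive for small $\sigma$, a contradiction. \qed

\end{document}
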